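# A Strongly Polynomial Õ(m³n) Interior Point Method for Generalized Network Flow Problems, with an Extension to Convex Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a path following method that solves the generalized minimum cost flow problem exactly, for rational data and finite capacities, on a network with $m$ arcs and $n$ nodes. It is strongly polynomial and uses $\tilde O(m^3n)$ arithmetic operations in expectation, or $m^{3+o(1)}n$ deterministically. The factor $n$ disappears if the gain of every cycle either equals 1 or differs from 1 by at least $m^{-O(1)}$. The method also handles separable convex quadratic costs in $m^{O(1)}$ operations, provided that a square root accurate to a factor of two counts as one operation. The analysis rests on counting the changes of scale in a parametric TVPI (two variables per inequality) system.

## 1. Introduction

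In a generalized network $G=(V,E)$, a unit of flow sent into an arc $e=(i,j)$ arrives as $\gamma_e>0$ units. Let $\chi_v$ be the unit vector of node $v$, and let $a_e=\gamma_e\chi_j-\chi_i$. We consider

$$\min\sum_{e\in E}\Big(c_ex_e+\tfrac12q_ex_e^2\Big)\quad\text{s.t.}\quad\sum_{e\in E}x_ea_e=b,\quad 0\le x\le u, \tag{1}$$

with rational data, $q\ge0$ and $n\le m$. Loops and parallel arcs are allowed. The case $q=0$ is the generalized minimum cost network flow (MCNF) problem. Goldfarb and Lin ([10]) solve it by a combinatorial interior point method in $O(m^2n^2L\log m)$ time, where $L\ge m$ is the length of the input.

We remove the dependence on $L$, lower the polynomial, and admit quadratic costs. An *operation* is an addition, subtraction, multiplication, division or comparison of rationals, or the drawing of a random bit. The symbol $\tilde O$ hides powers of $\log m$ only.

The gain $\gamma(C)$ of a cycle of the underlying undirected graph is the product of the gains of its forward arcs, divided by that of its backward arcs. Let $R-1$ be the number of integers $k\ge0$ for which some cycle has $2^{-k-1}<|\ln\gamma(C)|\le2^{-k}$. If no cycle has $0<|\ln\gamma(C)|<m^{-O(1)}$, then $R=O(\log m)$.

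**Theorem 1:** If $q=0$, problem (1) can be solved exactly, or shown to be infeasible, in $\tilde O(m^3\min\{n,R\})$ expected operations, and in $m^{3+o(1)}\min\{n,R\}$ operations deterministically. All numbers computed have length polynomial in $L$.

**Theorem 2:** For any $q\ge0$, problem (1) can be solved exactly, or shown to be infeasible, deterministically in $m^{O(1)}$ operations and $m^{O(1)}$ evaluations of a square root to within a factor of two. All numbers computed have length polynomial in $L$. Each square root can be replaced by $O(\log L)$ operations.

The best earlier bound independent of $L$ that we know for $q=0$ is $\tilde O(m^{3+\omega})$, where $\omega\ge2$ is the exponent of matrix multiplication ([6], [8]). We know of no earlier such bound for quadratic costs and arbitrary gains.

Section 2 presents the interior point method and bounds its steps by the number of changes of scale along the central path. Section 3 relates these changes to a TVPI system, and Section 4 counts them. Section 5 implements each step in nearly linear time when $q=0$. Section 6 treats initialization, termination and the size of the numbers, and completes the proofs. Section 7 covers the generalized circulation problem, and Section 8 discusses related work.

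## 2. A path following interior point method

Consider the problem $\min\{c^\top x+\frac12x^\top Qx: Ax=b,\ x\ge0\}$ in $N$ variables. We assume that $Q\ge0$ is diagonal, that $A$ has full row rank, and that the feasible region is bounded and contains a positive point.

We may take $N$ larger than any fixed constant. We write poly for a quantity bounded by $N^{O(1)}$, and $f\approx g$ if each is at most poly times the other. Products and quotients of vectors are componentwise, and $\|\cdot\|$ is the Euclidean or spectral norm.

Let $\mathcal A=\{(x,s):Ax=b,\ s-c-Qx\in\operatorname{im}A^\top\}$. Any two points of $\mathcal A$ satisfy

$$(x'-x)^\top(s'-s)=(x'-x)^\top Q(x'-x)\ge0. \tag{2}$$

The central path consists of the positive points $\zeta(\mu)=(x(\mu),s(\mu))\in\mathcal A$ with $x(\mu)s(\mu)=\mu\mathbf 1$. For $0<t<1$ and $\xi=x(t\mu)/x(\mu)$, (2) gives

$$\sum_e(\xi_e+t/\xi_e)\le N(1+t),\quad\text{with equality if }Q=0. \tag{3}$$

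In particular, $t/(2N)\le\xi_e\le2N$.

Put $D=1$ if $Q=0$ and $D=2$ otherwise. A *staircase* is a continuous function made of finitely many pieces of the form $C\mu^{\sigma/D}$, with *slope* $\sigma\in\{0,\dots,D\}$. We follow the path from $\mu_0$ down to $\mu_{\min}$ under the following hypothesis.

**(S)** On $I=[\mu_{\min}/2,\mu_0]$ we have $x_e(\mu)\approx\tilde x_e(\mu)$ for staircases $\tilde x_e$ with $S$ pieces in total.

The algorithm does not need to know the staircases.

**Newton steps.** For a positive $(x,s)\in\mathcal A$, put $v=xs/\mu$, and call $\delta=\|v-\mathbf 1\|$ its *proximity*. With $\xi=x(\mu)/x$, (2) gives $\sum(\xi_e-1)^2/\xi_e\le\delta\|\xi-\mathbf 1\|$. Hence $\|\xi-\mathbf 1\|\le\delta/(1-\delta)$ when $\delta<1$.

The Newton step with target $t\in[\frac12,1]$ is the direction $(\Delta x,\Delta s)$ parallel to $\mathcal A$ for which $p=\Delta x/x$ and $\bar p=x\Delta s/\mu$ satisfy $p+\bar p=t\mathbf 1-v$ (see [15]). By (2), $\|p\|\le\|t\mathbf 1-v\|$. The new point satisfies

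$$x's'/\mu=t\mathbf 1-p\,\big(p+(1-t)\mathbf 1\big). \tag{4}$$

Since $x'/x+xs'/\mu=(1+t)\mathbf 1$, the new point is positive whenever $x's'$ is.

A step with $t=1$ squares the proximity. Thus $O(\log\log N)$ such steps reduce it from $1/4$ to $N^{-10}$; we call this *centering*. An error of $N^{-c}$ in $p+\bar p$, for a large constant $c$, affects none of our estimates.

**Short steps.** From a centered point, try the targets $t=1-\theta$ for $\theta=\frac12,\frac14,\dots$, down to the first $\theta$ below $1/(10N)$. Accept the largest $\theta$ that gives a positive point of proximity at most $1/4$ for $t\mu$. By (4), every $\theta\le1/(10\sqrt N)$ is acceptable.

**Frames.** A *frame* is a set $J$ of $N$ *dependent* coordinates such that the other $N$ *free* coordinates parametrize $\mathcal A$. Its *tableau* at a positive $\zeta\in\mathcal A$ is the matrix $T$, with the identity in the columns $J$, such that $\zeta\xi\in\mathcal A$ if and only if $T\xi=T\mathbf 1$. The frame is *$K$-good* if $\|T\|\le K$.

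To *refresh* a poly-good frame is to replace it by a $K_0$-good one, where $K_0$ is a fixed power of $N$. Pivoting on entries of absolute value above 2 does this in $O(N\log N)$ pivots, by Hadamard's inequality. A short step changes all coordinates by poly factors, so it leaves the frame poly-good.

**Jumps.** Suppose that slopes $\sigma_i$ are assigned to the coordinates, with those of $x_e$ and $s_e$ adding up to $D$. Append to $T$ a column $0$ equal to $-T\mathbf 1$, and put $\sigma_0=0$. Consider the conditions

$$|T_{ij}|\le N^{-2}\ \ (\sigma_j>\sigma_i),\qquad |T_{ij}|\le N^{-2}t^{\sigma_i-\sigma_j}\ \ (\sigma_j<\sigma_i),\qquad t^D\mu\ge\mu_{\min}. \tag{5}$$

If they hold for some $t<1$, take such a $t$ within a constant factor of the least one. Multiply each free coordinate $j$ by $t^{\sigma_j}$, recompute the dependent coordinates, and replace $\mu$ by $t^D\mu$. Choosing $t$ when $D=2$ is our only use of a square root.

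The rows of the extended tableau sum to zero. Hence a dependent coordinate $i$ is multiplied by

$$t^{\sigma_i}\Big(1-\sum_jT_{ij}\,(t^{\sigma_j-\sigma_i}-1)\Big)=t^{\sigma_i}\big(1+O(1/N)\big).$$

So a jump from a centered point gives proximity at most $1/4$. By (5), it also leaves the frame poly-good.

**Algorithm PF** (*path following*):
Given a centered point for $\mu_0$, a $K_0$-good frame, and a large fixed power $K_1$ of $N$, repeat the following *round*. Center and refresh the frame after every short step or jump, and stop as soon as $\mu\le\mu_{\min}$.

1. Record $(x^{\rm old},\mu^{\rm old})=(x,\mu)$.
2. Take short steps until $\mu\le\mu^{\rm old}/K_1$.
3. Give $x_e$ the slope $\sigma$ for which $(\mu/\mu^{\rm old})^\sigma$ is closest in ratio to $(x_e/x_e^{\rm old})^D$. Give $s_e$ the slope $D-\sigma$.
4. Jump, if (5) permits.

**Theorem 3:** Under (S), Algorithm PF performs $O(S)$ rounds.

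*Proof.* Write $\mathcal A=\{\zeta:M\zeta=\text{const}\}$, with $M$ of full row rank, and let $\tilde\zeta=(\tilde x,\mu/\tilde x)$. For each frame $J$, put

$$V_J=\ln|\det M_J|+\sum_{i\in J}\ln\tilde\zeta_i .$$

As a function of $(\ln\mu)/D$, this is piecewise linear with integer slopes in $[0,2N]$. The slope of $\max_JV_J$ can decrease only at breakpoints of the staircases, and it decreases by $O(S)$ in total. It therefore increases $O(S)$ times. So $I$ splits into $O(S)$ intervals, on each of which all staircases are monomials and one frame $J^*$ maximizes $V_J$. By Cramer's rule, the tableau of $J^*$ scaled by $\tilde\zeta$ has entries at most 1 in absolute value.

Let $[\mu_1,\mu_2]$ be such an interval. Suppose that the short steps of a round lie in it and end at $\zeta$, with parameter $\mu$ and frame $J$. Since $K_1$ is large, step 3 finds the slopes of $\tilde\zeta$. Put $t_k=(\mu_k/\mu)^{1/D}$ for $k=1,2$. For a tableau $T$, let $T^{(t)}$ have entries $T_{ij}t^{\sigma_j-\sigma_i}$.

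Let $T^*$ and $T$ be the tableaux of $J^*$ and $J$ at $\zeta$. For $t\in[t_1,t_2]$, the entries of $T^{*(t)}$ are bounded by some $\Gamma=$ poly. Put $K=8NK_0\Gamma$, and suppose that $Kt_1\le1\le t_2/K$. For $t\in[Kt_1,t_2/K]$, the entries of $T^{*(t)}$ with $\sigma_i\ne\sigma_j$ are at most $\Gamma/K$. Hence

$$\|T^{*(t)}-T^*\|\le1/(2K_0).$$

Now $T=(T^*_J)^{-1}T^*$, where $(T_J^*)^{-1}$ is a submatrix of $T$ and so has norm at most $K_0$. It follows that $\|(T_J^{*(t)})^{-1}\|\le2K_0$, and so $\|T^{(t)}\|\le$ poly.

The same bound holds for column 0, because $T\mathbf 1=T\xi$ for $\xi=\zeta(t^D\mu)/\zeta$, and $\xi_j\approx t^{\sigma_j}$.

Apply these bounds at $t=t_2/K$ and at $t=Kt_1$. If $t_2$ and $1/t_1$ exceed a suitable poly, then (5) holds with $t=\text{poly}\cdot t_1$, and the jump reaches $\text{poly}\cdot\mu_1$ or less. Every round divides $\mu$ by at least $K_1$, so $O(1)$ rounds cross the interval. □

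A round always has $O(\sqrt N\log N)$ short steps. For linear costs the average is much smaller.

**Theorem 4:** Under (S), if $Q=0$, Algorithm PF takes $O(S\log N)$ short steps in total.

*Proof.* On an interval where all staircases are monomials, let $P$ index those of slope 0, and put

$$\Psi(\mu)=\sum_{e\in P}\ln x_e(\mu)+\sum_{e\notin P}\ln s_e(\mu).$$

Let $\rho_e=x_e(t\mu)/x_e(\mu)$ for $e\in P$, and $\rho_e=s_e(t\mu)/s_e(\mu)$ otherwise. Then (3) reads $\sum(\rho_e+t/\rho_e-1-t)=0$. With $h(\rho)=\rho-1-\ln\rho\ge0$, this is

$$(1-t)\big(\Psi(\mu)-\Psi(t\mu)\big)=\sum_e\big(h(\rho_e)+t\,h(1/\rho_e)\big). \tag{6}$$

Thus $\Psi$ is monotone.

Add up the changes of $\Psi$ over all these intervals, and group the terms by the pieces of each $\tilde x_e$. Each piece contributes $O(\log N)$, so the total is $O(S\log N)$. We can therefore split $I$ into $O(S\log N)$ *quiet* intervals, on each of which $P$ is fixed and $\Psi$ changes by at most $10^{-6}$. By (6), $\|\rho-\mathbf 1\|\le1/200$ between any two points of a quiet interval.

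Let $(x,s)$ be centered for $\mu$, and let $[t\mu,\mu]$ lie in a quiet interval, with $t\ge\frac12$. We show that the short step reaches $t\mu$ or less. Let $\pi$ be the projection of $\mathbf 1$ onto $W=\ker(A\operatorname{diag}x)$. By (4), a value $\theta$ is acceptable if $\theta^2\|\pi(\mathbf 1-\pi)\|\le1/10$.

Put $\xi=x(t\mu)/x$, $\eta=t/\xi$ and $r=(\mathbf 1-\xi)(\mathbf 1-\eta)$. Then

$$\mathbf 1-\xi\in W,\qquad v-\eta\in W^\perp,\qquad (1-t)\mathbf 1=(\mathbf 1-\xi)+(\mathbf 1-\eta)-r .$$

In each coordinate, one of $\xi_e,\eta_e$ equals $\rho_e(1+O(N^{-10}))$, and both lie in $(0,2)$. Hence $\|r\|\le1/199$.

Projecting shows that $(1-t)\pi$ is within $\|r\|+N^{-10}$ of $\mathbf 1-\xi$, and that $(1-t)(\mathbf 1-\pi)$ is equally close to $\mathbf 1-\eta$. So $(1-t)^2\|\pi(\mathbf 1-\pi)\|\le1/50$. The smallest listed $\theta\ge1-t$ is either the last in the list or less than $2(1-t)$. In both cases it is acceptable.

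Consequently each short step halves $\mu$ or reaches the lower end of a quiet interval. The first happens $O(\log N)$ times per round, and the second $O(S\log N)$ times in all. □

## 3. Generalized minimum cost flow problem

Section 6 shows that we may assume that $u>0$, that $u/2$ is feasible, and that every node has a loop of gain 2. For each arc $e=(i,j)$, introduce $x_{\bar e}=u_e-x_e$. We regard $\bar e$ as the reverse arc, with $a_{\bar e}=-a_e$ and $\bar{\bar e}=e$. This gives a problem in standard form with $N=O(m)$ variables.

In the equation of node $j$, substitute $\gamma_eu_e-\gamma_ex_{\bar e}$ for $\gamma_ex_e$. Column $e$ then has $-1$ in row $i$, column $\bar e$ has $-\gamma_e$ in row $j$, and both have $+1$ in the capacity row of $e$. Thus every column of $A$ has one positive and one negative entry.

Fix an optimal pair $(x^*,s^*)$. Call an arc or reverse arc $e$ *residual* if $x^*_{\bar e}>0$, and give it the length

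$$\ell_e(\lambda)=\max\big\{1/x^*_{\bar e},\ \sqrt{q_e\lambda},\ s_e^*\lambda\big\},$$

where a reverse arc takes the $q_e$ of its original arc. Let $\psi_e(\lambda)$ be the least total length $\sum_f\ell_fy_f$ of a circulation $y\ge0$ on the residual arcs with $y_e\ge1$. By duality,

$$\psi_e(\lambda)=\max_{z\in Z(\lambda)}\big(\ell_e(\lambda)-a_e^\top z\big),\qquad Z(\lambda)=\{z:a_f^\top z\le\ell_f(\lambda)\text{ for all residual }f\}.$$

Since $u/2$ is feasible, some circulation is positive on all residual arcs. Hence $\psi_e$ is finite and $Z(\lambda)$ is bounded.

**Lemma 1:** $x_e(\mu)\approx x_e^*+1/\psi_e(1/\mu)$, where the last term is zero if $e$ is not residual.

*Proof.* Let $X$ be the set of feasible $x$ with $s^{*\top}x+\|x-x^*\|_Q^2\le\mu$, where $\|y\|_Q^2=y^\top Qy$. By (2),

$$s^{*\top}x(\mu)+x^{*\top}s(\mu)+\|x(\mu)-x^*\|_Q^2=N\mu .$$

Hence $x^*+(x(\mu)-x^*)/N\in X$. Moreover, every $x\in X$ satisfies

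$$x^\top s(\mu)=x^{*\top}s(\mu)+s^{*\top}x+(x-x^*)^\top Q(x(\mu)-x^*)\le3N\mu .$$

Thus $x_e(\mu)\approx\max_Xx_e$.

If $x\in X$, then $y=(x-x^*)^+$ is a circulation with $\ell_fy_f\le1$ for all $f$. So $x_e\le x_e^*+N/\psi_e$. Conversely, a circulation $y$ of length at most 1 defines a feasible point by $x_f=x_f^*+y_f-y_{\bar f}$. This point has $x_e\ge y_e$ and $(x+x^*)/2\in X$. Finally, $x^*\in X$. □

## 4. Two variables per inequality systems

We now approximate each $\psi_e$ by a staircase in $\lambda=1/\mu$. After scaling, the inequality of a residual arc $e=(i,j)$ reads

$$z_j\le g_ez_i+\ell_e(\lambda),\qquad g_e>0 .$$

The set $Z(\lambda)$ contains 0 and is closed under componentwise maxima and minima. Writing $z=\max(z,0)+\min(z,0)$ shows that $\psi_e$ is within a factor of 2 of $\max(\psi_e^+,\psi_e^-)$. Here $\psi_e^+$ and $\psi_e^-$ restrict the maximization to $z\ge0$ and $z\le0$. Replacing $z$ by $-z$ reverses all arcs, so it suffices to study $\psi_e^+$.

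Let $Y(\lambda)=Z(\lambda)\cap\{z\ge0\}$, and let $d(\lambda)>0$ be its largest element. An arc is *tight* at $\lambda$ if $d(\lambda)$ meets its inequality with equality. By maximality, every node has a tight entering arc.

For a walk $W=f_1\dots f_k$ from $v$ to $w$, put

$$\omega_r=\prod_{r'>r}g_{f_{r'}},\qquad g_W=\omega_0,\qquad\ell_W=\sum_r\omega_r\ell_{f_r}.$$

Chaining inequalities as in [2] gives $z_w\le g_Wz_v+\ell_W$. Following tight arcs backwards then shows that

$$d_v=\min\big\{\ell_P+g_P\,\ell_C/(1-g_C)\big\}. \tag{7}$$

The minimum is over closed walks $C$ with $g_C<1$ and walks $P$ from the start of $C$ to $v$. It is attained by a simple cycle and a simple path.

**Lemma 2:** Fix $e=(i,j)$. Put $F_0=\ell_e+g_ed_i$. For a closed walk $C$ ending with $e$, put $F_C=\ell_C+(g_C-1)^+d_j$. Then $\psi_e^+\le F_0$ and $\psi_e^+\le F_C$. If $\phi_e$ is the minimum of $F_0$ and of $F_C$ over the simple cycles $C$, then $\phi_e/2\le\psi_e^+\le\phi_e$.

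*Proof.* The upper bounds follow by chaining. For the lower bound, let

$$z_v=\min\Big\{d_v,\ \min_P\,(g_Pd_j/2+\ell_P)\Big\},$$

where $P$ ranges over simple paths from $j$ to $v$, including the empty path when $v=j$. For a cycle $C$ at a node $w$, the increasing map $y\mapsto g_Cy+\ell_C$ decreases neither $0$ nor $d_w$, and so it decreases no point of $[0,d_w]$. Hence non-simple walks would not lower $z$, and $z\in Y(\lambda)$.

The slack of $e$ at $z$ is either $F_0-d_j/2$, or $\ell_C+(g_C-1)d_j/2$ for a simple cycle $C$. Since $F_0\ge d_j$ and $\ell_C+(g_C-1)d_j\ge0$, it is at least $\phi_e/2$. □

### 4.1 Linear costs

Here $\ell_e=\max\{\alpha_e,\beta_e\lambda\}$, so each arc is first *constant* and later possibly *linear*.

Call a positive function $\phi$ *tame* if $\phi$ is nondecreasing and $\phi/\lambda$ is nonincreasing. For $\lambda\le\nu$ we have $Y(\lambda)\subseteq Y(\nu)\subseteq(\nu/\lambda)Y(\lambda)$. Hence $d_v$ and $\phi_e$ are tame. Replacing $\lambda$ by $1/\lambda$, and dividing all lengths by $\lambda$, exchanges constant and linear arcs. We refer to this as *symmetry*.

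A *$K$-dip* of $\phi$ is an interval $[\lambda^-,\lambda^+]$ with a *middle point* $\lambda$ such that

$$\min\{\phi(\lambda^+),\ \phi(\lambda^-)\lambda/\lambda^-\}>K\phi(\lambda). \tag{8}$$

Suppose that a family of tame functions has at most $k$ pairwise disjoint $K$-dips. Then $k$ points meet all its dips. A dip can be shrunk slightly, so no interval $[\lambda_0,\lambda_1]$ between consecutive points contains one. On such an interval, each $\phi$ is within a factor $K$ of $\min\{\phi(\lambda_1),\phi(\lambda_0)\lambda/\lambda_0\}$. Thus each $\phi$ is within a factor $K$ of a staircase with $O(k+1)$ pieces.

**Theorem 5:** For $K=400n^2$, the family $\{d_v:v\in V\}$ has $O(N\min\{n,R\})$ pairwise disjoint $K$-dips.

*Proof.* Call $e=(i,j)$ *short* if $\ell_e\le d_j/(12n^2)$. The ratio $\ell_e/d_j$ is nonincreasing while $e$ is constant, and nondecreasing afterwards. So each arc changes its type or its shortness at no more than three points. Discard the at most $3N$ dips that contain such points.

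*Each remaining dip has a tight cycle of short arcs.* Consider a dip of $d_v$ with middle point $\lambda$. For a node $w$, let $\Delta_w$ be the left side of (8) for $d_w$, divided by $d_w(\lambda)$.

Suppose that $e=(i,j)$ is tight at $\lambda$ and that $\Delta_j\ge12n^2$. If $e$ is constant, it is short at $\lambda^+$. If it is linear, it is short at $\lambda^-$. In both cases it is short throughout the dip. So $g_ed_i\ge(1-1/(12n^2))d_j$ at $\lambda^\pm$, while $g_ed_i\le d_j$ at $\lambda$. This gives $\Delta_i\ge(1-1/(12n^2))\Delta_j$.

Following tight arcs backwards from $v$, we therefore reach a simple cycle $C$ of short arcs, tight at $\lambda$, all of whose nodes have $\Delta_w\ge K/2$.

*The cycle has a balance point.* Use the coordinates $\theta_w=z_w/d_w(\lambda)$. For $e=(i,j)\in C$, put $\varepsilon_e=\ell_e(\lambda)/d_j(\lambda)$. Let $\varepsilon_0$ and $\varepsilon_1$ be the sums of the $\varepsilon_e$ over the constant and the linear arcs of $C$. Put $\varepsilon=\varepsilon_0+\varepsilon_1\le1/(12n)$.

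At a parameter $t\lambda$ in the dip, the inequality of $e$ is

$$\theta_j-(1-\varepsilon_e)\theta_i\le\varepsilon_e\ \text{ (constant arc)}\quad\text{or}\quad t\varepsilon_e\ \text{ (linear arc)}.$$

Going around $C$ gives $\theta_w\le2(\varepsilon_0+t\varepsilon_1)/\varepsilon$. Apply this to $d(\lambda^+)$ and $d(\lambda^-)$, using $\Delta_w\ge K/2$. We find that $\varepsilon_0,\varepsilon_1>0$, and that $\lambda'=\lambda\varepsilon_0/\varepsilon_1$ lies in the dip.

Put $\rho=\varepsilon_0/\varepsilon$. For nodes $w,w'$ of $C$, the same bound and tameness give the first statement below, and summing inequalities along $C$ gives the second:

$$\rho\le d_w(\lambda')/d_w(\lambda)\le4\rho,\qquad|\theta_w-\theta_{w'}|\le2\varepsilon_0\ \text{ on }Y(\lambda'). \tag{9}$$

Label the dip with a constant arc $f\in C$ having $\varepsilon_f\ge\varepsilon_0/n$, and with a linear arc $h\in C$ having $\varepsilon_h\ge\varepsilon_1/n$. Let $k$ be the head of $f$.

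*The bound $NR$.* By (9) and the choice of $f$, the quantity $\varepsilon\,d_k(\lambda')/\alpha_f$ lies in $[1,4n]$. Also $d_k(\lambda^+)\ge(K/8)d_k(\lambda')$, and $\varepsilon\le|\ln g_C|\le2\varepsilon$. So $|\ln g_C|$ falls by a factor of more than 2 from one dip labelled $f$ to the next. Since $g_C$ is the gain of a cycle of $G$ or its reciprocal, at most $R$ dips have the label $f$.

*The bound $Nn$.* Define

$$U_f(\nu)=\{w:\text{ for some }\kappa,\ |z_k-\kappa z_w|\le2n\alpha_f\text{ for all }z\in Y(\nu)\}.$$

This set shrinks as $\nu$ grows. By (9), $U_f(\lambda')$ contains all nodes of $C$.

Let $h=(i,j)$. Let $\nu$ be the middle point of a later dip whose cycle passes through $k$ or $j$. We claim that if $i,j\in U_f(\nu)$, then $h$ is not tight at any parameter $\ge\nu$.

For $w\in\{i,j\}$, there is a $\kappa$ with $|\theta_k-\kappa\theta_w|\le2n\varepsilon_0$ on $Y(\nu)$. Evaluating at $d(\lambda')$ and using (9) gives $|1-\kappa|\le4n\varepsilon$. With $\Theta_w=d_w(\nu)/d_w(\lambda)\ge\rho$, we obtain

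$$|\theta_k-\theta_w|\le6n\varepsilon\,\Theta_w\le\Theta_w/2\quad\text{on }Y(\nu).$$

Hence $\Theta_w\le2\Theta_k$ and $\Theta_k\le\frac32\Theta_w$.

The node $w\in\{k,j\}$ on the later cycle satisfies $d_w(\nu)/\nu\le(2/K)\,d_w(\lambda')/\lambda'$. Therefore $\Theta_k\le12\rho\nu/(K\lambda')$. On $Y(\nu)$, it follows that

$$\theta_j-(1-\varepsilon_h)\theta_i\le26n\varepsilon\,\Theta_k\le\frac{312\,n\,\varepsilon_0\nu}{K\lambda'}<\frac{\varepsilon_0\nu}{n\lambda'}\le\frac{\varepsilon_h\nu}{\lambda}.$$

So $h$ is not tight at $\nu$. It stays so, because $\ell_h$ grows linearly and $Y$ grows at most linearly. This proves the claim.

All but $2N$ dips are followed both by another dip labelled $f$ and by another labelled $h$. Let $\nu_1$ and $\nu_2$ be the middle points of the next such dips. If $i,j\in U_f(\nu_1)$, the claim applied at $\min\{\nu_1,\nu_2\}$ contradicts the tightness of $h$ at $\nu_2$. Hence $U_f$ loses a node between $\lambda'$ and $\nu_1$. Each loss is charged at most twice, so there are at most $2Nn$ such dips. □

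**Theorem 6:** If $q=0$, each $\psi_e^+$ is within a poly factor of a staircase with $O(N\min\{n,R\})$ pieces.

*Proof.* Let $e=(i,j)$. By Theorem 5, we can cut the range into $O(N\min\{n,R\})$ intervals with the following property. On each, every arc has one type, and $d_j$ and $F_0$ are within a factor $K_2=2K$ of a constant or a linear function.

Put $K_3=9nK_2$. By Lemma 2, it suffices to show that $\phi_e$ has at most $2N$ disjoint $(2K_2K_3)$-dips that avoid the cut points.

Consider such a dip. Since $F_0\ge\phi_e$ and $F_0$ is nearly a monomial, $F_0>\phi_e$ at the middle point $\lambda$. So $\phi_e(\lambda)=F_C(\lambda)$ for a simple cycle $C$. We claim that some $\lambda'$ in the dip satisfies

$$\ell_C(\lambda')\ge F_C(\lambda')/2,\qquad\min\{\phi_e(\lambda^+),\ \phi_e(\lambda^-)\lambda'/\lambda^-\}\ge K_3F_C(\lambda'). \tag{10}$$

If the first inequality holds at $\lambda$, take $\lambda'=\lambda$. Otherwise, assume by symmetry that $d_j$ is nearly constant. Then $\ell_C$ is the larger of the two terms of $F_C$ at $\lambda^+$. Take $\lambda'>\lambda$ where the two terms are equal. There $F_C(\lambda')\le2K_2\phi_e(\lambda)$, which gives (10).

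Write $F=F_C(\lambda')$. By (10), $F_0(\lambda')\ge9nF$. Since $F_0-d_j\le\psi_e^+\le F_C$, we get $d_j(\lambda')\ge8nF$.

Label the dip with an arc $f\in C$ whose term in $\ell_C(\lambda')$ satisfies $\omega\ell_f(\lambda')\ge F/(2n)$, and with the type of $f$. Let $k$ be the head of $f$. Chaining from $k$ to $j$, and from $j$ to $k$, gives $|z_j-\omega z_k|\le F$ on $Y(\lambda')$. Thus

$$|z_j/\omega-z_k|\le2n\ell_f(\lambda')\ \text{ on }Y(\lambda'),\qquad d_j(\lambda')/\omega\ge8n\ell_f(\lambda'). \tag{11}$$

Suppose that two dips have the same label. By symmetry, $f$ is constant. Let subscripts 1 and 2 denote the earlier and the later dip. Evaluating (11) for both dips at $d(\lambda_1')$ gives $\omega_2\le2\omega_1$. Hence $F_2\le2n\omega_2\alpha_f\le4nF_1$. But (10) gives $F_2\ge\phi_e(\lambda_1^+)\ge K_3F_1$, a contradiction. □

### 4.2 Quadratic costs

Now $\ell_f=\max_{\tau\in\{0,1,2\}}\alpha_f^\tau\lambda^{\tau/2}$. We extend to three terms the idea of [6] of classifying walks by their bottleneck arcs.

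**Theorem 7:** For any $q\ge0$, each $\psi_e^+$ is within a poly factor of a staircase with $N^{O(1)}$ pieces.

*Proof.* For a walk $W=f_1\dots f_k$ with $1\le k\le n$, put $b_\tau=\max_r\omega_r\alpha^\tau_{f_r}$. Then $\ell_W\approx\sum_\tau b_\tau\lambda^{\tau/2}$. Call $W$ *efficient* if no walk with the same ends and the same $k$ has a smaller $g_W$ and no larger $b_\tau$ for any $\tau$. Every walk is dominated in $(g_W,b_0,b_1,b_2)$ by an efficient one with the same ends.

The *signature* of $W$ consists of its ends, $k$, and, for each $\tau$, a position $r_\tau$ attaining $b_\tau$ together with the arc in that position. We claim that efficient walks $W,W'$ with the same signature have the same $(g_W,b_0,b_1,b_2)$.

Mark the positions $0$, $r_0$, $r_1$, $r_2$ and $k$. After each marked position, the two walks are at the same node. For marked $r$, put $\rho_r=\omega_r'/\omega_r$. Then $\rho_k=1$ and $b_\tau'=\rho_{r_\tau}b_\tau$. If all $\rho_r=1$, the claim holds.

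Otherwise, after exchanging $W$ and $W'$ if necessary, the least $\rho_r$ is not attained at position 0. Let $r$ be the first marked position attaining it, and let $r^-$ be the preceding marked position. In $W'$, replace the arcs in positions $r^-+1,\dots,r$ by those of $W$.

The inserted arcs contribute at most $\rho_rb_\tau\le b_\tau'$ for each $\tau$. The weights $\omega'$ of all earlier positions, including $g_{W'}$, are multiplied by $\rho_r/\rho_{r^-}<1$. Later positions are unaffected. This contradicts the efficiency of $W'$, and proves the claim.

There are $N^{O(1)}$ signatures. In (7) and Lemma 2, replace each nonempty walk by an efficient walk that dominates it, keeping the last arc $e$ in $F_C$. This changes the minima by a poly factor only. Thus $\psi_e^+$ is within a poly factor of the minimum of $N^{O(1)}$ functions of the form $\max_\tau C_\tau\lambda^{\tau/2}$. This minimum is a staircase with $N^{O(1)}$ pieces. □

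Maxima and minima of two staircases add their numbers of pieces, up to a constant factor. By Lemma 1, hypothesis (S) therefore holds with

$$S=O(m^2\min\{n,R\})\ \text{ if }q=0,\qquad S=m^{O(1)}\ \text{ in general}. \tag{12}$$

## 5. Computing step directions

In this section $q=0$. A basis $B$ of $A$ defines a frame, whose dependent coordinates are the basic $x_e$ and the nonbasic $s_e$. Put $\hat A=A\operatorname{diag}x$, and call $B$ *$K$-good* if $\|\hat A_B^{-1}\hat A\|\le K$. Equivalently, $\|\hat A^\top z\|\le K\|\hat A_B^\top z\|$ for all $z$.

The tableau of the frame has two blocks. One is $\hat A_B^{-1}\hat A$. The nonbasic part of the other is the negated transpose, rescaled by the factors $v_i/v_j$. So the two notions of goodness agree up to a constant factor.

We use the following published result.

**Fact** ([13], [16], [3])**:** Consider a Laplacian system with $M\le N^{O(1)}$ edges, whose conductances and demands are integers bounded by $N^{O(1)}$. For any constant $c$, it can be solved to relative error $N^{-c}$ in the energy norm in expected time $M\log^{O(1)}N$, or deterministically in time $MN^{o(1)}$.

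A solution of such a system can be checked from its residual, so we may assume that the randomized solver never errs. We call either cost, with $M=O(N)$, *nearly linear*.

In the rest of this section, $\hat A$ may be any matrix of full row rank with $O(N)$ columns, each having at most one positive and at most one negative entry. We view its rows as nodes and its columns as arcs.

Each component of a basis is a tree together with one more column. So systems in $\hat A_B$ and $\hat A_B^\top$ can be solved exactly in $O(N)$ operations.

Rescale so that the tree arcs have unit gain. If $r$ has at most two nonzeros, the flow of $\hat A_B^{-1}r$ on each extra column is determined by the total of $r$ in its component. The rest of the flow is constant on each of $O(1)$ tree paths. Path maximum queries therefore give the largest entry of $\hat A_B^{-1}r$, within any prescribed set of basic arcs, in $O(\log N)$ operations after nearly linear preprocessing. In particular, (5) can be evaluated, and a jump performed, in nearly linear time.

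The next lemma removes the restriction on the conductances, by working on windows of scales as in [4].

**Lemma 3:** Let $H$ be the grounded Laplacian of a connected graph with $O(N)$ edges and arbitrary positive conductances $w_e$. If $\|r\|_{H^{-1}}\le$ poly, then $H^{-1}r$ can be found to error $N^{-c}$ in the $H$-norm in nearly linear time.

*Proof.* Route $r$ on a maximum spanning tree. The tree flow $f$ has energy at most $O(N^2)\|r\|_{H^{-1}}^2$, so $|f_e|\le P\sqrt{w_e}$ with $P=$ poly.

Let $K$ be a much larger power of $N$. Group the conductances greedily, from the smallest upwards, into classes $[w^k,Kw^k)$. Let $r^k$ be the demand routed by the tree edges of class $k$.

Form $G_k$ by contracting the edges with $w_e\ge K^2w^k$ and deleting those with $w_e<w^k/K$. Each edge survives in at most three of these graphs. The tree restricts to a spanning forest of each $G_k$.

Solve for $r^k$ in $G_k$. By superposition and the maximum principle, all currents are at most $P'\sqrt{Kw^k}$ and all potential drops are at most $P'/\sqrt{w^k}$, where $P'=$ poly does not depend on $K$. Extend the potential to the whole graph by giving drop zero to the tree edges outside $G_k$.

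The remaining demand can be routed on deleted edges and contracted tree edges. On each of these the energy is $O(N^2P'^2/K)$. The sum of the extended potentials is therefore accurate enough, and it is computed by adding drops on tree edges.

The conductances of $G_k$ differ by a factor of at most $K^3$. So we may scale and round its data to $O(\log N)$ bits and apply the Fact. □

Put $\mathcal L=\hat A\hat A^\top$, so that $\|z\|_{\mathcal L}=\|\hat A^\top z\|$. This matrix is positive definite with nonpositive off-diagonal entries, so $\mathcal L^{-1}\ge0$ entrywise. We scale it to a Laplacian, following Daitch and Spielman ([9]).

**Lemma 4:** Given a poly-good basis and $r$ with $\|r\|_{\mathcal L^{-1}}\le$ poly, we can find $\mathcal L^{-1}r$ to error $N^{-c}$ in the $\mathcal L$-norm in nearly linear time.

*Proof.* Scale the rows so that $\|\hat A_B^{-1}\chi_v\|_\infty=1$ for every $v$. Let $\mathcal L_k$ be obtained by multiplying the nonbasic columns by $2^{-k}$. Then $(\mathcal L_k^{-1})_{vv}\approx1$ and $\|z\|_\infty\le\text{poly}\,\|z\|_{\mathcal L_k}$.

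For decreasing $k$, starting at $k=O(\log N)$, we construct matrices $H_k$ with $\frac12\mathcal L_k\preceq H_k\preceq\frac32\mathcal L_k$ in which we can solve systems. The first is $\hat A_B\hat A_B^\top$.

Given $H_{k+1}$, the iteration $z\leftarrow z+\frac18H_{k+1}^{-1}(r-\mathcal L_kz)$ solves a system in $\mathcal L_k$ in $O(\log N)$ steps. After each step, we round $\hat A_B^\top z$ to multiples of a small power of $1/N$.

In this way compute $y$ with $\|y-\mathcal L_k^{-1}\mathbf 1\|_{\mathcal L_k}\le\eta$, where $\eta$ is a small power of $1/N$. Then $y\approx\mathbf 1$ and $\|y\|_{\mathcal L_k}\le$ poly. Set

$$H_k=\mathcal L_k+\operatorname{diag}\big((\mathbf 1-\mathcal L_ky)/y\big).$$

Since $H_ky=\mathbf 1$, the matrix $\operatorname{diag}(y)H_k\operatorname{diag}(y)$ is a grounded Laplacian, and Lemma 3 applies to it.

It remains to compare $H_k$ with $\mathcal L_k$. Write $z=y\theta$. A column $a$ supported on $\{i,j\}$ satisfies

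$$a^\top(y\theta^2)=(\theta_i+\theta_j)\,a^\top z-\theta_i\theta_j\,a^\top y .$$

Hence $\|y\theta^2\|_{\mathcal L_k}\le\text{poly}\,\|z\|^2_{\mathcal L_k}$, and

$$|z^\top(H_k-\mathcal L_k)z|=|(\mathbf 1-\mathcal L_ky)^\top(y\theta^2)|\le\eta\,\|y\theta^2\|_{\mathcal L_k}\le\tfrac12\|z\|_{\mathcal L_k}^2 .$$

The last stage has $\mathcal L_0=\mathcal L$. □

For a Newton step, let $r=t\mathbf 1-v$, solve $\mathcal Lz=\hat Ar$, and put $\bar p=\hat A^\top z$. Set $p=r-\bar p$ off the basis, and complete $p$ so that $\hat Ap=0$. The direction is exactly parallel to $\mathcal A$, and the error in $p+\bar p$ is at most poly times that of the solve.

**Lemma 5:** Given a poly-good basis, we can find a $K_0$-good basis in nearly linear time. The exponent of $K_0$ does not depend on the given basis.

*Proof.* Let $\omega_v=\sqrt{(\mathcal L^{-1})_{vv}}=\max\{z_v:\|z\|_{\mathcal L}\le1\}$. The row scaling in Lemma 4 provides a vector $\nu$ with $\nu\le\omega\le\kappa\nu$ and $\kappa=$ poly.

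Compute $z=\mathcal L^{-1}(1/\nu)$, and put $y=z/\|\hat A^\top z\|_1$. Since $\mathcal L^{-1}\ge0$, we have $z\ge\omega^2/\nu$. Also $\|z\|_{\mathcal L}=O(N\kappa)$. Therefore

$$\|y\|_{\mathcal L}\le1,\qquad \omega\ge y\ge\omega^2/O(N^{3/2}\kappa\nu).$$

Replacing $\nu$ by $\max(\nu,y)$ replaces $\kappa$ by $N\sqrt\kappa$. After $O(1)$ repetitions, $y\ge\omega/N^5$. Scale the rows by $y$, so that

$$\|\hat A^\top\mathbf 1\|\le1,\qquad\|z\|_\infty\le N^5\|\hat A^\top z\|\ \text{ for all }z.$$

From here on, poly does not depend on the given basis.

The two entries of a column now differ in absolute value by at most 1. Let $w_e$ be the smaller absolute value, and call $e$ *heavy* if $w_e$ is at least four times the number of rows. Take a maximum spanning forest $F$ of the heavy arcs.

Let $\zeta$ equal 1 at a root of each tree and satisfy $\hat a_e^\top\zeta=0$ for $e\in F$. Then $\frac12\le\zeta\le2$, and $\zeta$ changes by at most $2/w_e$ across $e\in F$. By maximality of $F$, every heavy arc has $|\hat a_e^\top\zeta|=O(N)$.

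Let the columns of $E_F$ be the restrictions of $\zeta$ to the trees, and put $A'=E_F^\top\hat A$. This matrix has the same sign structure as $\hat A$. Its entries are $O(N)$, and $\|z\|_\infty\le2N^5\|A'^\top z\|$.

Append to $A'$ the identity times a small power of $1/N$. These columns form a poly-good basis. Applying Lemma 4 with right-hand side $\mathbf 1$ gives a vector $z'\approx\mathbf 1$ with $A'A'^\top z'\ge\frac12\mathbf 1$.

Put $f=A'^\top z'$. For each tree $v$, choose an arc $e(v)$ with $A'_{v,e(v)}f_{e(v)}=\Omega(1/N)$. These arcs are distinct, because the two entries of a column have opposite signs.

After scaling the rows by $z'$, the entry of column $e(v)$ in row $v$ exceeds its other entry in absolute value by $|f_{e(v)}|\ge1/\text{poly}$. By diagonal dominance, every vector $y'$ satisfies

$$\|y'\|_\infty\le\text{poly}\cdot\max_v|(A'^\top y')_{e(v)}|. \tag{13}$$

Let $B'$ consist of $F$ and the arcs $e(v)$. Suppose that $\|\hat A_{B'}^\top z\|_\infty\le1$. Write $z=E_Fy'+\zeta\theta$, with $\theta=0$ at the roots.

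Across $e\in F$, the vector $\theta$ changes by at most $2/w_e$. Hence $|\theta|\le1$. Moreover, $|\hat a_e^\top(\zeta\theta)|=O(N)$ for all arcs, where for heavy arcs we again use the maximality of $F$. By (13), $\|y'\|_\infty\le$ poly, and so $\|\hat A^\top z\|\le$ poly. Thus $B'$ is a basis, and it is $K_0$-good. □

## 6. An initial solution and an exact optimum

Delete the arcs of capacity zero. Put

$$r=b-\sum_eu_ea_e/2,\qquad U=1+\|b\|_1+\sum_e(1+\gamma_e)u_e .$$

At each node $v$, add a loop of gain 2 and capacity $2(U+r_v^+)$, and a loop of gain $\frac12$ and capacity $4(U+r_v^-)$. Here $r_v^\pm=\max\{\pm r_v,0\}$. Then $u/2$ is feasible, and $R$ grows by at most 1.

By Cramer's rule, if (1) is feasible, it has optimal node multipliers bounded by an integer $H$ of polynomial length. A suitable $H$ is a power, with exponent $O(m)$, of the product of the numbers $2+|k|$ over all numerators and denominators $k$ in the input. It is computed in $O(m)$ operations.

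Give the new loops linear cost $H+1$. Their reduced costs at these multipliers are positive. So an optimum of the enlarged problem uses a new loop if and only if (1) is infeasible.

Let $\mu_0=1+4\sum_e(|c_e|u_e+q_eu_e^2)$. Start from

$$x=u/2,\qquad s_{\bar e}=2\mu_0/u_e,\qquad s_e=s_{\bar e}+c_e+q_eu_e/2 .$$

The proximity is at most $1/4$. The variables $x_{\bar e}$ and the flows on the new loops of gain 2 form a basis with scaled entries at most 2. Since $q_eu_e^2\le\mu_0$, the corresponding frame is poly-good. We center and refresh it.

For termination we use the standard argument of [14]. Compute, as above, a bound $H'$ on the common denominator of any vertex of $\{\zeta\in\mathcal A:\zeta\ge0\}$. Set $\mu_{\min}=(2NH')^{-2}$.

At the last iterate, select the smaller coordinate of each pair $(x_e,s_e)$. The selected coordinates sum to less than $1/H'$. Gaussian elimination moves to a vertex without increasing this sum, in $O(N^3)$ operations. At that vertex the sum is zero, so the vertex is optimal.

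It remains to control the length of the numbers. In every Newton step, round the factors by which the free coordinates are multiplied to multiples of $N^{-c}$, and recompute the dependent coordinates. This takes $O(\log N)$ operations per coordinate, and it is harmless because the frame is poly-good.

Within one short step or jump, including centering and refreshing, the inner iterations communicate only through rounded vectors of $O(\log N)$-bit numbers or through index sets. Everything else results from a bounded number of stages, each forming sums, forming products or solving linear systems of order $O(N)$. So one step multiplies the length of the current data by at most $N^{O(1)}$.

By (3), $\mu$ and all coordinates stay in $[1/\Omega,\Omega]$ for a computable $\Omega$ of polynomial length. Alongside the algorithm, square a number, initially 2, $\lceil\log_2N\rceil$ times per step, and store its values. When it exceeds $\Omega$, do the following.

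1. Use the stored values to find the binary exponents of $\mu$ and of the free coordinates by binary search.
2. Round these numbers to $O(\log N)$ significant bits, and recompute the dependent coordinates.
3. Center, and restart the squaring.

If a period between roundings has $h$ steps, then $N^{h-1}\le\log_2\Omega$. So lengths grow by a factor of at most $(N\log\Omega)^{O(1)}$ during the period, and they remain polynomial in $L$. The rounding costs $O(h\log N)$ operations per coordinate, which is $O(\log N)$ per coordinate and step.

*Proof of Theorem 1.* By (12) and Theorems 3 and 4, there are $O(m^2\min\{n,R\}\log m)$ short steps and jumps. By Section 5, each takes nearly linear time. Initialization and termination add $O(m^3)$ operations. □

*Proof of Theorem 2.* By (12) and Theorem 3, there are $m^{O(1)}$ short steps and jumps. Each is implemented by Gaussian elimination and pivoting in $m^{O(1)}$ operations, and each jump needs $O(1)$ approximate square roots. Such a root of a number of polynomial length can also be found by repeated squaring and binary search on the exponent, in $O(\log L)$ operations. □

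## 7. Generalized circulation problem

To maximize the net flow into a sink, add two loops of capacity $2U$ at the sink. One has gain $\frac12$ and cost $-\frac12$, and the other has gain 2 and cost 1. The minimum cost is then the negative of the maximum net inflow, so Theorem 1 applies. For this special case the algorithm of Olver and Végh ([21]) is already strongly polynomial, and we claim no improvement on it.

Theorem 2, and Theorem 1 with the bound $\tilde O(m^3n)$, extend to any $n\times m$ constraint matrix with at most two nonzeros per column and finite bounds on the variables. We use Hochbaum's doubling ([11]).

Make a positive and a negated copy of each row, and two copies of each variable, each with the original cost. The copies can be joined so that every column has entries of opposite signs, and a column with a single entry becomes a loop. Duplicating a feasible solution gives a feasible flow. Averaging the two copies of a flow gives a feasible solution. By convexity, the average of an optimal flow is optimal.

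## 8. Comparison with other algorithms

Since $L\ge m$, Theorem 1 improves the bound of Goldfarb and Lin ([10]) by a factor of at least $n$, up to logarithms, on every input. The same holds for Wayne's bound ([19]) of $\tilde O(m^3n^2\log B)$, where $B$ is the largest integer in the input. Both of those algorithms augment along one generalized circulation at a time. Ours is not combinatorial in that sense. For linear costs it works with spanning forests and with electrical flows in ordinary graphs having small integer weights.

The first strongly polynomial algorithm for the generalized MCNF problem is due to Dadush, Koh, Natura, Olver and Végh ([6], [7]). It builds on the straight line complexity method of Allamigeon, Dadush, Loho, Natura and Végh ([1]). We take from [1] the description of the central path by level sets in Lemma 1, and the division of the path into pieces on which each variable has a fixed slope. Long steps along such pieces go back to Vavasis and Ye ([17]).

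The bound of [6] is $\tilde O(mn)$ pieces per variable without capacities. It becomes $\tilde O(m^2)$ when capacities are removed by subdividing arcs. The method of [1] then takes $\tilde O(m^{3.5})$ iterations with dense linear algebra, and that of Dadush, Ma, Natura and Végh ([8]) takes $\tilde O(m^{3+\omega})$ operations. Dadush, Kober and Koh ([5]) derive a circuit augmentation algorithm from the same bound.

Theorem 1 improves on this in three ways:

- Theorems 5 and 6 give $O(m\min\{n,R\})$ pieces per variable with capacities present.
- Theorem 4 removes the factor $\sqrt N$ from the iteration count of [1].
- Section 5 makes each iteration nearly linear.

A recent preprint ([20]) gives a strongly polynomial algorithm for general linear programs, with a much larger exponent. The algorithms of [9] and [12] compute approximate solutions in time that depends on the magnitude of the data and on the accuracy. When those parameters are moderate, they are faster than ours.

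For separable convex quadratic costs in ordinary networks, Végh ([18]) gave a strongly polynomial algorithm that needs no square roots. Theorem 2 allows arbitrary gains. We have not tried to optimize its exponent, and we do not know whether its square roots can be avoided without the factor $\log L$.

## References

1. X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. Végh, Interior point methods are not worse than simplex, *SIAM J. Comput.* (2025); arXiv:2206.08810.
2. B. Aspvall and Y. Shiloach, A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality, *SIAM J. Comput.* **9,** (1980) 827-845.
3. J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng and T. Saranurak, A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond, *FOCS* (2020).
4. M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford and A. Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, *STOC* (2017).
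5. D. Dadush, S. Kober and Z. K. Koh, On circuit diameter and straight line complexity, arXiv:2602.05699 (2026).
6. D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. Végh, A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column, *STOC* (2024).
7. D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. Végh, Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time, arXiv:2610.26073 (2026).
8. D. Dadush, H. Ma, B. Natura and L. Végh, Trust region interior point methods: optimal ℓ₂- and faster wide-neighborhood path following (2026).
9. S. Daitch and D. Spielman, Faster approximate lossy generalized flow via interior point algorithms, *STOC* (2008).
10. D. Goldfarb and Y. Lin, Combinatorial interior point methods for generalized network flow problems, *Mathematical Programming* **93,** (2002).
11. D. Hochbaum, Monotonizing linear programs with up to two nonzeroes per column, *Operations Research Letters* **32,** (2004).
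12. S. Jiang, M. Kapralov, L. Li and A. Sidford, Generalized flow in nearly-linear time on moderately dense graphs, arXiv:2510.17740 (2025).
13. J. Kelner, L. Orecchia, A. Sidford and Z. A. Zhu, A simple, combinatorial algorithm for solving SDD systems in nearly-linear time, *STOC* (2013).
14. M. Kojima, S. Mizuno and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Mathematical Programming* **44,** (1989).
15. C. Roos and J.-Ph. Vial, A polynomial method of approximate centers for linear programming, *Mathematical Programming* **54,** (1992).
16. D. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, *SIAM J. Matrix Anal. Appl.* **35,** (2014).
17. S. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming* **74,** (1996).
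18. L. Végh, A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives, *SIAM J. Comput.* **45,** (2016).
19. K. Wayne, A polynomial combinatorial algorithm for generalized minimum cost flow, *Mathematics of Operations Research* **27,** (2002).
20. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026).
21. N. Olver and L. Végh, A simpler and faster strongly polynomial algorithm for generalized flow maximization, *J. ACM* **67,** (2020).
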